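# An elementary proof of the LMI characterization of Lyapunov functions for gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moucer, Taylor and Bach showed that a quadratic Lyapunov function decreases along a first- or second-order gradient flow, for every (strongly) convex objective, exactly when a small linear matrix inequality is feasible. Their proof combines convex interpolation, a Gram matrix lifting and strong semidefinite duality. We prove the same equivalence without these tools, by writing the multipliers in closed form and testing the decrease condition on a two-parameter family of functions of one real variable. The proof also shows that the multipliers can be chosen continuous in time, and that every invalid candidate already fails on a smooth one-dimensional objective.

## 1. Introduction

Consider the problem of minimizing a differentiable convex function $f:\mathbf R^d\to\mathbf R$. For vanishing step sizes, gradient descent is modeled by the gradient flow

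$$\dot X_t=-\nabla f(X_t),\tag{1.1}$$

and momentum methods by second-order ordinary differential equations (ODEs)

$$\ddot X_t+\beta_t\dot X_t+\nabla f(X_t)=0.\tag{1.2}$$

The damping $\beta_t=2\sqrt\mu$ gives Polyak's oscillator for $\mu$-strongly convex functions [9]. The damping $\beta_t=3/t$ gives the model of Nesterov's method due to Su, Boyd and Candès [11].

Convergence rates for these ODEs usually come from a quantity that decreases along trajectories. The main result of Moucer, Taylor and Bach [8] is that, within a natural family of such quantities, decrease is equivalent to the feasibility of a linear matrix inequality (LMI) of size two or three. Sufficiency of the LMI is a short computation. The substance of the result is its necessity, for which we give a direct proof.

### 1.1. Lyapunov functions

Let $x_\star$ be a minimizer of $f$ and $f_\star=f(x_\star)$. For a symmetric matrix $M$ and vectors $z_i\in\mathbf R^d$, write $M[z_1,\dots,z_n]=\sum_{i,j}M_{ij}\langle z_i,z_j\rangle$. The quadratic Lyapunov functions of [8] are

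$$\mathcal V_t=a_t\,(f(X_t)-f_\star)+c_t\|X_t-x_\star\|^2\tag{1.3}$$

for the flow (1.1), and

$$\mathcal V_t=a_t\,(f(X_t)-f_\star)+P_t[X_t-x_\star,\dot X_t]\tag{1.4}$$

for the flow (1.2), where $P_t=(p_{ij})$ is a symmetric $2\times2$ matrix. The question is which coefficients guarantee $\dot{\mathcal V}_t\le0$ in every dimension, for every objective and along every trajectory. This includes linear rates, because $\dot{\mathcal V}_t\le-\tau\mathcal V_t$ means that $e^{\tau t}\mathcal V_t$ has a nonpositive derivative.

### 1.2. Prior works

Sufficient LMI conditions for continuous-time models were given by Fazlyab et al. [5] and developed in [10, 3]. Our proof of sufficiency is the standard weighted sum of inequalities used there and in [8].

Necessity is established in [8] by performance estimation [4], in three steps. The interpolation theorem of Taylor, Hendrickx and Glineur [12] replaces the objective by finitely many inequalities. A Gram matrix then turns the worst-case problem into a semidefinite program. Finally, strong duality supplies the multipliers, once a Slater point is obtained by adapting a construction from [12]. The discrete-time results [13, 14] follow the same plan, and we know of no other proof of the equivalences in [8]. The recent work [2] simplifies individual certificates produced by semidefinite programs, which is a different question from whether a certificate must exist.

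Two ingredients of our argument have precedents. First, the second-order LMI has a zero diagonal entry, so the corresponding row vanishes at any feasible point. This is used in [8, Appendix A.2] and [3, Remark 3.3] to solve the LMI, and it tells us which multipliers to try. Second, one-dimensional objectives are a familiar way to show that a rate is sharp; see for instance [1].

In dimension one, the question is also a relative of Lur'e's problem in control theory. There, necessity of multiplier conditions is obtained from the losslessness of the S-procedure [6, 7]. We do not use that theorem either.

### 1.3. Contributions and organization

The equivalence appears in five versions in [8]. Section 2 derives all of them from two theorems, one for each order of the ODE.

| Result in [8] | Setting | Proved here in |
|---|---|---|
| Theorem 2.1 | (1.1), $\mu>0$, linear rate | Corollary 2.3 |
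| Theorem 2.4 | (1.1), $\mu=0$ | Theorem 2.2 |
| Theorem 2.5 | (1.2), $\beta_t=2\sqrt\mu$, linear rate | Corollary 2.5 |
| Theorem 2.7 | (1.2), $\beta_t=3/t$, $\mu=0$ | Theorem 2.4 |
| Theorem 2.11 | (1.2), general $\beta_t$, $\mu\ge0$ | Theorem 2.4 |

Both theorems hold at each time separately and give explicit multipliers. Their proofs use only calculus and the existence theorem for Lipschitz ODEs. Appendix A contains a complement on trajectories started from rest, on which these proofs do not depend. The applications to stochastic equations in [8, Sections 3 and 4] are not revisited.

### 1.4. Assumptions

For $\mu\ge0$, the class $\mathcal F_{\mu,\infty}$ consists of the differentiable functions $f:\mathbf R^d\to\mathbf R$ such that

$$f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle+\tfrac\mu2\|z-y\|^2\qquad\text{for all }y,z.\tag{1.5}$$

Time ranges over $I=[0,\infty)$, or over $I=(0,\infty)$ if the damping is singular at the origin. On $I$, the damping $\beta_t$ is continuous and the coefficients $a_t,c_t,P_t$ are continuously differentiable.

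A trajectory is any solution of the ODE on $I$. Thus position and velocity in (1.2) are both free, as in the worst-case problems of [8]. We say that a property holds *on all instances* if it holds for every $d\ge1$, every $f\in\mathcal F_{\mu,\infty}$, every minimizer $x_\star$ of $f$ and every trajectory.

We use two standard facts.

* **(F1)** If $\nabla f$ is globally Lipschitz, one may prescribe $X_t$ in (1.1), or $(X_t,\dot X_t)$ in (1.2), at any one time $t\in I$, and a solution with these data exists on all of $I$. This is the global Cauchy–Lipschitz theorem.
* **(F2)** If $M\preceq0$, then $M[z_1,\dots,z_n]\le0$ in every dimension, by summing over coordinates. Conversely, if $M[1,z_2,\dots,z_n]\le0$ for all real $z_2,\dots,z_n$, then $M\preceq0$, by homogeneity and continuity.

## 2. A one-dimensional approach to Lyapunov functions for gradient flows

Fix a time $t\in I$ and drop it from the notation for coefficients. Put

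$$x=X_t-x_\star,\qquad v=\dot X_t,\qquad g=\nabla f(X_t),\qquad \varphi=f(X_t)-f_\star.$$

Applying (1.5) to $X_t$ and $x_\star$ in both orders gives two nonnegative gaps,

$$\Delta_1=\langle g,x\rangle-\varphi-\tfrac\mu2\|x\|^2\ge0,\qquad \Delta_2=\varphi-\tfrac\mu2\|x\|^2\ge0.\tag{2.1}$$

By their definition, for all real $\lambda_1,\lambda_2$,

$$(\lambda_1-\lambda_2)\varphi=\lambda_1\langle g,x\rangle-\tfrac\mu2(\lambda_1+\lambda_2)\|x\|^2-\lambda_1\Delta_1-\lambda_2\Delta_2.\tag{2.2}$$

The proofs of necessity rest on the fact that the two gaps take arbitrary positive values, already on the real line.

**Lemma 2.1.** *For all $r,s>0$ there is an even $C^\infty$ function $f_{r,s}\in\mathcal F_{\mu,\infty}$ on $\mathbf R$, with Lipschitz derivative and minimizer $x_\star=0$, such that at the point $x=1$,*

$$g=\mu+r+s,\qquad\Delta_1=r,\qquad\Delta_2=s.$$

*Proof.* Let $\rho$ be a smooth probability density with compact support in $(0,1)$ and mean $r/(r+s)$, for example a narrow symmetric bump centered at that point. Define $f=f_{r,s}$ by

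$$f(0)=f'(0)=0,\qquad f''(y)=\mu+(r+s)\rho(|y|).$$

Then $f''$ is smooth, even, bounded and at least $\mu$. Moreover $f'(1)=\mu+r+s$ and $f(1)=\int_0^1(1-y)f''(y)\,dy=\frac\mu2+s$. Substituting in (2.1) gives the two gaps. ∎

### 2.1. The gradient flow

We treat convex and strongly convex objectives together.

**Theorem 2.2.** *Let $\mu\ge0$ and $t\in I$, and let $\mathcal V$ be given by (1.3) with $a,c\ge0$. Then (i) and (ii) are equivalent.*

* *(i) $\dot{\mathcal V}_t\le0$ on all instances of (1.1).*
* *(ii) There are $\lambda_1,\lambda_2\ge0$ with $\lambda_1-\lambda_2=\dot a$ and*

$$S=\begin{pmatrix}\dot c-\frac\mu2(\lambda_1+\lambda_2)&\frac{\lambda_1}2-c\\[2pt] \frac{\lambda_1}2-c&-a\end{pmatrix}\preceq0.$$

*When they hold, one may take*

$$\lambda_1=\max\{\dot a,\;2c+2\mu a\},\qquad\lambda_2=\lambda_1-\dot a.\tag{2.3}$$

*Proof.* The chain rule gives $\dot{\mathcal V}_t=\dot a\varphi+\dot c\|x\|^2-2c\langle g,x\rangle-a\|g\|^2$. By (2.2), whenever $\lambda_1-\lambda_2=\dot a$,

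$$\dot{\mathcal V}_t=S[x,g]-\lambda_1\Delta_1-\lambda_2\Delta_2.\tag{2.4}$$

Hence (ii) implies (i).

Assume (i) and take the multipliers (2.3), which are nonnegative. Put $\kappa=\lambda_1-2c-2\mu a$, so that $\kappa\ge0$ and $\kappa\lambda_2=0$. By (F2), it suffices to show that

$$q(u):=S[1,\mu+u]=q(0)+\kappa u-au^2$$

is nonpositive on $\mathbf R$. By (F1), the flow of $f_{r,s}$ has a trajectory with $X_t=1$. For this trajectory, (i) and (2.4) give $q(r+s)\le\lambda_1r+\lambda_2s$. Letting $r\to0$ and using continuity, we get

$$q(s)\le\lambda_2s\qquad\text{for all }s\ge0.$$

If $\kappa u\le0$, then $q(u)\le q(0)\le0$. If $\kappa u>0$, then $u>0$ and $\lambda_2=0$, so again $q(u)\le0$. ∎

#### 2.1.1. Minimizing strongly convex functions

Exponential coefficients give [8, Theorem 2.1].

**Corollary 2.3.** *Let $\mu>0$, and let $a,c,\tau\ge0$ be constants. The function (1.3) satisfies $\dot{\mathcal V}\le-\tau\mathcal V$ on all instances of (1.1) if and only if there are $\lambda_1,\lambda_2\ge0$ with*

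$$\lambda_1-\lambda_2=\tau a,\qquad\begin{pmatrix}\tau c-\frac\mu2(\lambda_1+\lambda_2)&\frac{\lambda_1}2-c\\[2pt] \frac{\lambda_1}2-c&-a\end{pmatrix}\preceq0.$$

*Proof.* Apply Theorem 2.2 to the coefficients $ae^{\tau t}$ and $ce^{\tau t}$, and divide the matrix and the multipliers by $e^{\tau t}$. ∎

The explicit multipliers also solve this LMI. Here $q(0)=(\tau-2\mu)(c+\mu a/2)$, and $\kappa=0$ whenever $\tau\le2\mu$. So, unless $a=c=0$, the LMI is feasible exactly when $\tau\le2\mu$.

#### 2.1.2. Minimizing convex functions

For $\mu=0$, applying Theorem 2.2 at every time gives [8, Theorem 2.4]. With the choice (2.3) and the notation $u_+=\max\{u,0\}$, the LMI reduces to

$$\dot c_t\le0,\qquad(\dot a_t-2c_t)_+^2\le-4a_t\dot c_t.$$

The classical coefficients $a_t=t$ and $c_t=\frac12$ from [11] satisfy both conditions with equality.

### 2.2. Accelerated gradient flows

Along (1.2), the derivative of $\mathcal V$ is affine in the gradient. This removes the case distinction, and no sign assumption on $a$, $P$ or $\beta$ is needed. Applied at every time, the next result contains [8, Theorem 2.11].

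**Theorem 2.4.** *Let $\mu\ge0$ and $t\in I$, and let $\mathcal V$ be given by (1.4). Then (i) and (ii) are equivalent.*

* *(i) $\dot{\mathcal V}_t\le0$ on all instances of (1.2).*
* *(ii) There are $\lambda_1,\lambda_2\ge0$ with $\lambda_1-\lambda_2=\dot a$ and*

$$S=\begin{pmatrix}\dot p_{11}-\frac\mu2(\lambda_1+\lambda_2)&\dot p_{12}+p_{11}-\beta p_{12}&\frac{\lambda_1}2-p_{12}\\[2pt] \dot p_{12}+p_{11}-\beta p_{12}&\dot p_{22}+2p_{12}-2\beta p_{22}&\frac a2-p_{22}\\[2pt] \frac{\lambda_1}2-p_{12}&\frac a2-p_{22}&0\end{pmatrix}\preceq0.$$

*When they hold, $a=2p_{22}$ and one may take*

$$\lambda_1=2p_{12},\qquad\lambda_2=2p_{12}-\dot a.\tag{2.5}$$

*Proof.* Since $\ddot X_t=-\beta v-g$, the chain rule gives

$$\dot{\mathcal V}_t=\dot a\varphi+a\langle g,v\rangle+\dot P[x,v]+2\langle p_{11}x+p_{12}v,\,v\rangle-2\langle p_{12}x+p_{22}v,\,\beta v+g\rangle.$$

By (2.2), for all real $\lambda_1,\lambda_2$ with $\lambda_1-\lambda_2=\dot a$,

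$$\dot{\mathcal V}_t=S[x,v,g]-\lambda_1\Delta_1-\lambda_2\Delta_2.\tag{2.6}$$

Hence (ii) implies (i).

Assume (i) and define $\lambda_1,\lambda_2$ by (2.5), so that $S_{13}=S_{33}=0$. Let $v\in\mathbf R$ and $r,s>0$. By (F1), the flow of $f_{r,s}$ has a trajectory with $(X_t,\dot X_t)=(1,v)$. For this trajectory, (i) and (2.6) give

$$S[1,v,0]+(a-2p_{22})\,v\,(\mu+r+s)\le\lambda_1r+\lambda_2s.\tag{2.7}$$

Divide by $r$ and let $r\to\infty$, then do the same with $s$. This yields

$$(a-2p_{22})\,v\le\min\{\lambda_1,\lambda_2\}\qquad\text{for all }v\in\mathbf R.$$

Therefore $a=2p_{22}$ and $\lambda_1,\lambda_2\ge0$. In particular, the last row and column of $S$ vanish. Letting $r,s\to0$ in (2.7) now gives $S[1,v,g]=S[1,v,0]\le0$ for all real $v,g$. By (F2), $S\preceq0$. ∎

**Remark.** The multipliers (2.3) and (2.5) are continuous in $t$. In both theorems, (i) was used only for the functions $f_{r,s}$. So if the LMI is infeasible at time $t$, then $\dot{\mathcal V}_t>0$ along a trajectory of a one-dimensional $C^\infty$ objective with Lipschitz derivative.

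#### 2.2.1. Minimizing strongly convex functions

In [8, Theorem 2.5] the matrix $P$ may be indefinite, and a second LMI expresses that the Lyapunov function is nonnegative. That theorem is the conjunction of the two equivalences below.

**Corollary 2.5.** *Let $\mu>0$ and $\beta_t=2\sqrt\mu$. Let $a,\tau\ge0$ and the symmetric matrix $P$ be constant, and let $\mathcal V$ be given by (1.4).*

* *(a) $\dot{\mathcal V}\le-\tau\mathcal V$ on all instances of (1.2) if and only if there are $\lambda_1,\lambda_2\ge0$ with $\lambda_1-\lambda_2=\tau a$ and*

$$\begin{pmatrix}\tau p_{11}-\frac\mu2(\lambda_1+\lambda_2)&p_{11}+(\tau-2\sqrt\mu)p_{12}&\frac{\lambda_1}2-p_{12}\\[2pt] p_{11}+(\tau-2\sqrt\mu)p_{12}&2p_{12}+(\tau-4\sqrt\mu)p_{22}&\frac a2-p_{22}\\[2pt] \frac{\lambda_1}2-p_{12}&\frac a2-p_{22}&0\end{pmatrix}\preceq0.$$

* *(b) $\mathcal V\ge0$ on all instances of (1.2) if and only if there are $\nu_1,\nu_2\ge0$ with $\nu_2-\nu_1=a$ and*

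$$T=\begin{pmatrix}p_{11}+\frac\mu2(\nu_1+\nu_2)&p_{12}&-\frac{\nu_1}2\\[2pt] p_{12}&p_{22}&0\\[2pt] -\frac{\nu_1}2&0&0\end{pmatrix}\succeq0.$$

*Proof.* For (a), apply Theorem 2.4 to $ae^{\tau t}$ and $Pe^{\tau t}$, and divide by $e^{\tau t}$.

For (b), identity (2.2) gives $\mathcal V=T[x,v,g]+\nu_1\Delta_1+\nu_2\Delta_2$, so the LMI is sufficient. Conversely, take $(\nu_1,\nu_2)=(0,a)$, so that the last row and column of $T$ vanish. For $f(y)=\frac\mu2y^2$ on $\mathbf R$ both gaps are zero, and $(x,v)$ is arbitrary by (F1). Thus $\mathcal V\ge0$ gives $T[x,v,0]\ge0$ for all real $x,v$, that is, $T\succeq0$. ∎

In [8], the rate $\tau=\frac43\sqrt\mu$ is attained, and numerical evidence is given that no function of the form (1.4) does better. This can be read off from (2.5). We have $p_{22}=a/2$ and $2p_{12}\ge\tau a$, so the middle entry of the matrix in (a) is at least $(\frac32\tau-2\sqrt\mu)a$. Hence $\tau\le\frac43\sqrt\mu$ whenever $a>0$, in agreement with [1, 3].

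#### 2.2.2. Minimizing convex functions

Theorem 2.4 with $\mu=0$, $\beta_t=3/t$ and $I=(0,\infty)$ gives [8, Theorem 2.7].

This ODE is often studied only for trajectories *started from rest*, meaning that they extend to $C^1$ functions on $[0,\infty)$ with $\dot X_0=0$ [11]. The worst-case problems of [8] do not impose this restriction, but the equivalence survives it.

**Proposition 2.6.** *For $\mu=0$ and $\beta_t=3/t$, Theorem 2.4 remains true when (i) is required only along trajectories started from rest.*

*Proof.* The trajectories enter the proof of necessity only through (2.7). Lemma A.1 in the appendix produces the same values of $x,v,g,\Delta_1,\Delta_2$ along a trajectory started from rest. ∎

**Remark.** For general damping, the initial velocity must be left free. Take $\mu=0$ and $\beta_t=0$, so that $E=\varphi+\frac12\|v\|^2$ is conserved, and let $\mathcal V_t=e^{-t^2}(2E+\|x\|^2)$. Then

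$$\dot{\mathcal V}_t=2e^{-t^2}\big(\langle x,v\rangle-2tE-t\|x\|^2\big).$$

Since $\frac d{dt}\langle x,v\rangle=\|v\|^2-\langle g,x\rangle\le2E$, this is nonpositive along every trajectory started from rest. For other trajectories $\dot{\mathcal V}_0=2\langle x,v\rangle$ can be positive, so the LMI is infeasible at $t=0$.

## 3. Conclusion and future work

The LMIs of [8] are exact because the two convexity gaps between the current point and a minimizer can be prescribed independently on the real line. Given this fact, explicit multipliers are verified by sending the gaps to zero or to infinity in one scalar inequality.

The argument uses the absence of a uniform upper bound on curvature in $\mathcal F_{\mu,\infty}$, and the fact that only one point is compared with the minimizer. It would be interesting to know whether explicit multipliers also exist for a fixed smoothness constant, or for averaged dynamics, which involve three points and six gaps.

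## Appendix A. Proof for trajectories started from rest

**Lemma A.1.** *Let $\mu=0$ and $\beta_t=3/t$, and let $t_0,r,s>0$ and $v\in\mathbf R$. There is a convex function $\tilde f$ on $\mathbf R$, with Lipschitz derivative and equal to $f_{r,s}$ on $[-1,1]$, whose flow (1.2) has a trajectory started from rest with $(X_{t_0},\dot X_{t_0})=(1,v)$.*

*Proof.* Write $f=f_{r,s}$ and $k=r+s$. Then $|f'|\le k$ everywhere and $f'=k$ on $[1,\infty)$. Let $X$ be the trajectory of $f$ on $(0,\infty)$ with the prescribed data at $t_0$. Since $\frac d{dt}(t^3\dot X_t)=-t^3f'(X_t)$, there is a constant $C$ such that

$$-t^3\dot X_t=C+\int_0^tu^3f'(X_u)\,du.\tag{A.1}$$

If $C=0$, then $|\dot X_t|\le kt/4$, so $X$ starts from rest and $\tilde f=f$ works. If $C<0$, we apply the construction below to $-X$ and reflect the result, which is allowed because $f$ is even.

Assume therefore that $C>0$. By (A.1), $X$ is decreasing near $0$ and tends to $+\infty$ as $t\to0$. Choose $t_1\in(0,t_0)$ so small that $X\ge1$ on $(0,t_1]$ and that $b:=X_{t_1}$ is the maximum of $X$ on $[t_1,t_0]$. Then

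$$-\dot X_{t_1}=\frac C{t_1^3}+\frac{kt_1}4>\frac{kt_1}4.\tag{A.2}$$

For $\omega>0$, set $\tilde f(y)=f(y)+\frac{\omega^2}2(y-b)_+^2$. On $[t_1,t_0]$, the curve $X$ also solves the ODE for $\tilde f$. It remains to replace $X$ on $(0,t_1]$.

Let $j(u)=2J_1(u)/u=1-u^2/8+\cdots$, where $J_1$ is the Bessel function of order one. This entire function solves $j''+\frac3uj'+j=0$ and has a first positive zero $u_1$. From $(u^3j')'=-u^3j$ we get $j'<0$ on $(0,u_1]$. For $0<\omega<u_1/t_1$, define

$$Y_t=b+\frac k{\omega^2}\left(\frac{j(\omega t)}{j(\omega t_1)}-1\right),\qquad0\le t\le t_1.$$

Then $\dot Y_0=0$, $Y_{t_1}=b$ and $Y_t\ge b$, and

$$\ddot Y_t+\tfrac3t\dot Y_t=-k-\omega^2(Y_t-b)=-\tilde f'(Y_t).$$

The final speed

$$-\dot Y_{t_1}=-\frac{k\,j'(\omega t_1)}{\omega\,j(\omega t_1)}$$

is continuous in $\omega$. It tends to $kt_1/4$ as $\omega\to0$, and to $+\infty$ as $\omega\to u_1/t_1$. By (A.2), some $\omega$ gives $\dot Y_{t_1}=\dot X_{t_1}$. For this $\omega$, follow $Y$ on $[0,t_1]$ and $X$ on $[t_1,t_0]$, and continue beyond $t_0$ by (F1). This is the required trajectory. ∎
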